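# An Asymptotic Approximation Scheme for Robust Surgery Scheduling with Additive Error Logarithmic in the Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage robust surgery scheduling problem (*2SRSSP*) assigns surgeries to identical operating rooms (ORs). It minimizes opening costs plus the worst-case cost of overtime when at most $\tau$ surgeries run long. Let $c$ be the cost of one session length of overtime divided by the cost of opening an OR. For every fixed $\epsilon>0$ and an unlimited supply of ORs, we give a polynomial-time algorithm whose cost is at most $1+\epsilon$ times the optimum plus the cost of opening $O_\epsilon(\log(2+c))$ ORs. The budget, the cost ratio, and the durations are arbitrary parts of the input. If only $m$ ORs are available, the same bound holds using $\epsilon m+O_\epsilon(\log(2+c))$ additional ORs. For each fixed $c$, we obtain a polynomial-time approximation scheme that respects the limit $m$. Unless P = NP, the additive term is best possible up to a factor $O(\log\log c)$, and the factor $1+\epsilon$ cannot be replaced by 1. For robust bin packing with integer data and capacity $U$, the algorithm uses $(1+\epsilon)\mathrm{OPT}+O_\epsilon(\log(2+U))$ bins.

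## 1 Introduction

A hospital that plans a day of elective surgery must weigh the cost of staffing another OR against the risk of overtime. Denton et al. (2010) modeled this decision as a robust optimization problem in which an adversary lengthens a limited number of surgeries after seeing the schedule. Bansal et al. (n.d.) showed that the adversary's problem is a longest path problem, and used this to write *2SRSSP* as a single mixed integer linear program (MILP). Their experiments leave substantial optimality gaps on some instances with 25 surgeries, and they propose tighter reformulations as a direction for research.

This paper asks how closely *2SRSSP* can be approximated in polynomial time. Two features make the question difficult. First, all ORs share one budget, so the cost of a schedule is not a sum of costs of individual ORs. Second, when overtime is expensive, a very small rounding error in the durations can dominate the objective. We give an approximation scheme that handles both features, together with nearly matching lower bounds.

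### 1.1 Problem statement

There is a set $N$ of $n$ surgeries, and there are $m\le n$ ORs of capacity $U$. The case $m=n$ represents an unlimited supply. Surgery $i$ has nominal duration $d_i^l\ge0$ and deviation $d_i^\circ\ge0$. Opening an OR costs $c^f>0$, and a unit of overtime costs $c^\circ>0$. All data are rational. We measure time in units of $U$ and cost in units of $c^f$, and put
$$a_i=d_i^l/U,\qquad b_i=d_i^\circ/U,\qquad c=c^\circ U/c^f .$$
We assume $1\le\tau\le n$, since the case $\tau=0$ is obtained by setting all $b_i=0$. Let $L=\{0,\dots,\tau\}$.

For $S\subseteq N$, write $a(S)=\sum_{i\in S}a_i$, and similarly for other weights. Let $\mu_k(S)$ be the sum of the $k$ largest deviations in $S$, or of all of them if $|S|<k$. When $k$ extensions are spent on an OR that holds $S$, its worst-case overtime is
$$f_S(k)=\big(a(S)+\mu_k(S)-1\big)^+ .$$
A *profile* is a nondecreasing function $L\to\mathbb R_+$. For a family $\mathcal F$ of profiles and $t\in L$, define
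$$H_{\mathcal F}(t)=\max\Big\{\sum_{f\in\mathcal F}f(k_f)\;:\;k_f\in L,\ \sum_{f\in\mathcal F}k_f\le t\Big\}.$$
We call $(k_f)$ an *allocation*. For a family $\mathcal S$ of disjoint sets, $H_{\mathcal S}$ refers to the profiles $f_S$, $S\in\mathcal S$.

A *schedule* is a partition $\mathcal S$ of $N$. Its worst-case overtime is $F(\mathcal S)=H_{\mathcal S}(\tau)$, and *2SRSSP* is
$$v^*=\min\{|\mathcal S|+cF(\mathcal S):\ \mathcal S\text{ is a schedule},\ |\mathcal S|\le m\}.$$
The value $F(\mathcal S)$ can be computed in polynomial time by the longest path recursion of Bansal et al. (n.d.).

Deleting surgeries or splitting an OR never increases $H$, and merging two ORs increases it by at most 1. Both facts hold scenario by scenario. We also use the following identity of Bertsimas and Sim (2003). With $w_\theta(i)=a_i+(b_i-\theta)^+$,
$$a(S)+\mu_k(S)=\min_{\theta\ge0}\{k\theta+w_\theta(S)\}. \tag{1}$$
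The minimum is attained at the $(k+1)$st largest deviation in $S$, taken to be 0 if $|S|\le k$.

### 1.2 Literature review

The compact formulation of Denton et al. (2010) is a conservative approximation of *2SRSSP* (Ardestani-Jaafari and Delage 2021). Exact methods include column-and-constraint generation (Neyshabouri and Berg 2017, Bansal et al. 2021) and the MILPs of Bansal et al. (n.d.). Bansal et al. (2024) obtain an approximate MILP by strengthening a relaxation of the second stage. We are not aware of an earlier approximation scheme for *2SRSSP*.

Without uncertainty and with $c=1$, the problem is extensible bin packing. Dell'Olmo et al. (1998) give a $13/12$-approximation for a given number of bins. Coffman and Lueker (2006) and Levin (2022) give approximation schemes. Levin allows different bin types, but the opening cost of each type equals its capacity times its overtime rate.

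Forbidding overtime gives robust bin packing, in which the bins no longer interact. Bougeret et al. (2022) give a $4.5$-approximation. They also prove that there is no asymptotic approximation scheme unless P = NP, even for $\tau=1$. Hence no such scheme for *2SRSSP* can have an additive term that is independent of $c$. Bougeret et al. (2021) give an efficient approximation scheme for robust makespan minimization, using one threshold of type (1) per machine. In our terms, their scheme enlarges the capacity by a factor $1+\epsilon$, which is too expensive when $c$ is large. Goldberg et al. (2025) bound the total amount of deviation instead of the number of deviations, and give an approximation scheme for the second stage of that model.

Our proof uses several known tools:

- linear grouping (Fernandez de la Vega and Lueker 1981), applied to a fractional solution as in Fairstein et al. (2021);
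- rounding of basic solutions (Karmarkar and Karp 1982, Lenstra et al. 1990);
- the shifting argument of Hochbaum and Maass (1985);
- artificial item sizes that measure the cost of repacking, as in Eisenbrand et al. (2011).

### 1.3 Contributions

The main result controls the number of ORs and the overtime separately, without changing the capacity.

**Theorem 1.** *For every fixed $\epsilon>0$, there are a constant $C_\epsilon$ and a polynomial-time algorithm with the following property. Given an instance and a rational $\beta>0$ such that some schedule with at most $m$ ORs has $F\le\beta$, the algorithm returns a schedule $\mathcal S$ with*
$$|\mathcal S|\le(1+\epsilon)m+C_\epsilon\log(2+1/\beta)\qquad\text{and}\qquad F(\mathcal S)\le(1+\epsilon)\beta .$$

Here and below, $O_\epsilon(\cdot)$ hides constants that depend only on $\epsilon$.

**Theorem 2.** *For every fixed $\epsilon>0$, the following can be computed in polynomial time.*

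*(a) For arbitrary $c$, a schedule of cost at most $(1+\epsilon)v^*+O_\epsilon(\log(2+c))$ that uses at most $(1+\epsilon)m+O_\epsilon(\log(2+c))$ ORs. In particular, it is feasible when $m=n$.*

*(b) For each fixed $c$, a schedule of cost at most $(1+\epsilon)v^*$ that uses at most $m$ ORs.*

*(c) For integer $d_i^l,d_i^\circ,U$ with $d_i^l+d_i^\circ\le U$, a schedule with no overtime in any scenario that uses at most $(1+\epsilon)\mathrm{OPT}+O_\epsilon(\log(2+U))$ ORs. Here $\mathrm{OPT}$ is the least number of ORs in such a schedule.*

**Theorem 3.** *Suppose that P $\ne$ NP, and let $0<\zeta<1/2$. Even for $\tau=1$ and $m=n$, no polynomial-time algorithm guarantees either of the following:*

*(a) cost at most $(3/2-\zeta)v^*+\psi(c)$, for a function $\psi(c)=o(\log c/\log\log c)$;*

*(b) cost at most $v^*+(v^*)^{1-\zeta}$ on instances with $c\le n^3$ and $n/3\le v^*\le n$.*

The proof of Theorem 1 rests on three constructions.

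1. We define sizes for the surgeries so that a set of small total size can be added to a schedule using few ORs and little overtime.
2. We replace the shared budget by a constant number of conditions on each OR and a constant number of linking inequalities.
3. We give a linear program (LP) whose columns describe bounded groups of ORs, and we round it while preserving the conditions on every OR exactly.

Section 2 simplifies the instance. Sections 3, 4, and 5 develop the three constructions. Section 6 proves Theorems 1 and 2, Section 7 proves Theorem 3, and Section 8 concludes.

## 2 Reduction to instances with bounded loads

Let $m$ and $\beta$ be as in Theorem 1, and let $\mathcal S^*$ be a schedule satisfying its hypothesis. We call $\mathcal S^*$ the *reference schedule*. It suffices to obtain errors of order $O(\epsilon)$ when $1/\epsilon\ge4$ is an integer. Put
$$\ell=\lceil\log_2(2+1/\beta)\rceil,\qquad \Lambda=3/\epsilon,\qquad p=\epsilon\beta,\qquad \eta=p/\tau .$$
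To *guess* a quantity means to try each of polynomially many values. Among the resulting schedules that meet the bound on the number of ORs, we keep one with least overtime.

We begin with a standard bound on a duality gap.

**Lemma 1.** *Let $h_1,\dots,h_r$ be nondecreasing functions on $\{0,\dots,K\}$, each within $\xi$ of its concave envelope. For every integer $t\ge0$,*
$$\min_{\sigma\ge0}\Big\{\sigma t+\sum_j\max_k\big(h_j(k)-\sigma k\big)\Big\}\le\max\Big\{\sum_jh_j(k_j):\sum_jk_j\le t\Big\}+\xi .$$

*Proof.* Take the $t$ largest unit increments of the envelopes $\bar h_j$, or all increments if there are fewer. Among equal increments, exhaust one function before starting another. Let $k_j$ be the number taken from $\bar h_j$. Let $\sigma$ be the largest increment not taken, or 0 if there is none.

Then $k_j$ maximizes $\bar h_j(k)-\sigma k$, and $\sigma t=\sigma\sum_jk_j$. So the left side is at most $\sum_j\bar h_j(k_j)$. For all but at most one $j$, the point $k_j$ is a breakpoint or endpoint of $\bar h_j$, and there $\bar h_j(k_j)=h_j(k_j)$. □

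An instance and its reference schedule are *reduced* if:

- **(R1)** $|\mathcal S^*|\le m$, $F(\mathcal S^*)\le2\beta$, and $a(S)+\mu_\tau(S)\le\Lambda$ for all $S\in\mathcal S^*$;
- **(R2)** $a_i\le1$ and $b_i\in\{0\}\cup[\eta,\Lambda/(\epsilon\tau)]$ for all $i$;
- **(R3)** $\beta\le1/\epsilon$, or all $b_i$ are 0.

**Proposition 1.** *To prove Theorem 1, it suffices to find, for each reduced instance, a schedule with*
$$|\mathcal S|\le(1+O(\epsilon))m+O_\epsilon(\ell),\qquad F(\mathcal S)\le F(\mathcal S^*)+O(\epsilon)\beta . \tag{2}$$

*Proof.* Replacing a duration $a_i>1$ by 1 lowers the overtime of every schedule by exactly $a_i-1$. This *truncation* does not affect an additive guarantee.

*Case 1: $\beta\le1/\epsilon$.* Let $\bar b=(1+\beta)/(\epsilon\tau)$, and replace $(a_i,b_i)$ by $(a_i+(b_i-\bar b)^+,\min\{b_i,\bar b\})$. This does not lower the overtime of any schedule. We claim that the new overtime $V$ of $\mathcal S^*$ is at most $\beta/(1-\epsilon)$.

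Using the original data, let $n_S$ count the surgeries of $S\in\mathcal S^*$ with $b_i>\bar b$, and let $g_S=a(S)+\mu_{n_S}(S)-1$. Since $\mu_\tau(S)\le1+\beta$, we have $n_S\le\epsilon\tau$. For any data,
$$F(\mathcal S^*)=\max_{J\subseteq\mathcal S^*}\Big\{\sum_{S\in J}(a(S)-1)+\mu_\tau\Big(\bigcup J\Big)\Big\}.$$
Let $J$ attain this maximum for the new data, and write $n(J)=\sum_{S\in J}n_S$. If $n(J)\le\tau$, then $J$ has the same value for both data sets, and $V\le\beta$. Otherwise
$$V=\sum_{S\in J}g_S-(n(J)-\tau)\bar b .$$
Order $J$ by first listing the ORs with $n_S=0$, which have $g_S\ge0$ by optimality of $J$. List the others by nonincreasing $g_S/n_S$. Let $J'$ be the longest prefix with $n(J')\le\tau$. Then $n(J')>(1-\epsilon)\tau$ and $\sum_{S\in J'}g_S\le\beta$. Every later OR therefore has $g_S/n_S\le r:=\beta/((1-\epsilon)\tau)$. Since $r\le\bar b$,
$$V\le\beta+r(n(J)-n(J'))-\bar b(n(J)-\tau)\le\beta+r\epsilon\tau=\frac{\beta}{1-\epsilon}.$$

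Now set deviations below $\eta$ to 0, which lowers the overtime of any schedule by at most $p$, and truncate. The loads of $\mathcal S^*$ are at most $1+2\beta\le\Lambda$, so the instance is reduced. A schedule satisfying (2) has original overtime at most $(1+O(\epsilon))\beta$.

*Case 2: $\beta>1/\epsilon$.* Extend $f_S$ to $\{0,\dots,n\}$. The concave function $a(S)+\mu_k(S)$ lies between $f_S(k)$ and $f_S(k)+1$, and $\max_k(f_S(k)-\sigma k)=(w_\sigma(S)-1)^+$. Apply Lemma 1 with $\xi=1<p$, and round the multiplier up to a multiple of $\eta$. This gives $\sigma$ with
$$\sigma\tau+\sum_{S\in\mathcal S^*}(w_\sigma(S)-1)^+\le(1+2\epsilon)\beta .$$
Guess $\sigma$ among its $O(1/\epsilon)$ possible values, and replace $(a_i,b_i)$ by $(w_\sigma(i),0)$. By (1), the original overtime of a schedule is at most $\sigma\tau$ plus its new overtime. So it suffices to achieve (2) for the new data. Truncate them.

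If $a(N)\ge2m$, fill $m-1$ ORs successively to a load in $[1,2)$, and put the remaining surgeries in the last OR. The overtime is $a(N)-m$, which is optimal.

If $a(N)<2m$, replace $\mathcal S^*$ by an assignment to $m$ ORs that minimizes overtime and, subject to this, the sum of squared loads. Some OR has load below 2. If another had load above 3, moving a surgery of positive duration from it to the former would lower the sum of squares without raising overtime. So all loads are at most 3, and the instance is reduced. □

Until the proof of Theorem 1 is complete, the instance is reduced. We write $H^*=H_{\mathcal S^*}$.

## 3 Scheduling leftover surgeries

Our rounding procedure will leave some surgeries unassigned. Neither their nominal nor their maximum durations measure how many ORs they need. To obtain a suitable measure, define
$$\rho_0=\min_{1\le k\le\tau}\frac{1+H^*(\tau)-H^*(\tau-k)}{k}\in\Big[\frac1\tau,\frac{1+2\beta}{\tau}\Big].$$
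Guess $\rho\in1/\tau+\eta\mathbb Z$ with $\rho_0+\eta\le\rho\le\rho_0+2\eta$. There are $O(1/\epsilon)$ candidates. If $\beta\le1/\epsilon$, then $\tau\rho\le\Lambda$. The *size* of surgery $i$ is
$$s_i=\min\Big\{1,\ a_i+b_i,\ \frac{a_i}{1-b_i/\rho}\Big\},$$
where the last term is included only if $b_i\le\rho-\eta$.

**Lemma 2.** *Every $S\in\mathcal S^*$ satisfies $s(S)\le2\Lambda^2$.*

*Proof.* If all deviations are 0, then $s(S)=a(S)\le\Lambda$. So assume $\beta\le1/\epsilon$. The at most $\tau$ surgeries of $S$ with the largest deviations have total size at most $\Lambda$ by (R1).

Suppose that $|S|>\tau$. Let $\theta$ be the $\tau$th largest deviation in $S$, and let $A=\min\{a(S),1\}$. Take an optimal allocation for $H^*(\tau-k)$, and give $k$ more extensions to $S$. Its load starts at $a(S)$ or more and rises by at least $k\theta$. Hence
$$H^*(\tau)\ge H^*(\tau-k)+A+k\theta-1 .$$
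For the $k$ that defines $\rho_0$, this says $k\rho_0\ge A+k\theta$. It follows that $\theta\le\rho-\eta$ and $A\le\tau(\rho-\theta)\le\Lambda(1-\theta/\rho)$. Since $a(S)\le\Lambda A$, the remaining surgeries have total size at most $a(S)/(1-\theta/\rho)\le\Lambda^2$. □

Call an OR $T$ *safe* if $f_T(k)\le(k\rho-1)^+$ for all $k\in L$.

**Proposition 2.**

*(a) Any set $X\subseteq N$ can be scheduled in polynomial time in $4s(X)+O_\epsilon(\ell)$ ORs, each of which is safe or holds a single surgery of size 1.*

*(b) Suppose that $H_{\mathcal T}(t)\le H^*(t)+\xi$ for all $t\in L$. After any number of safe ORs are added to $\mathcal T$, the worst-case overtime is at most $H^*(\tau)+\xi+2p$.*

*Proof.* (a) An OR with $a(T)+b(T)\le1$ is safe. So is an OR whose largest deviation $\theta$ satisfies $a(T)\le1-\theta/\rho$, because then $f_T(k)\le(\theta/\rho)(k\rho-1)^+$.

Give each surgery with $s_i>1/2$ its own OR. If $s_i<1$, this OR is safe by one of the two criteria. Pack the surgeries with $s_i=a_i+b_i\le1/2$ by Next Fit, using weights $s_i$ and capacity 1. This takes at most one OR more than twice their total size.

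Each remaining surgery has $b_i>0$ and $s_i=a_i/(1-b_i/\rho)\le1/2$. By (R3), it also has $1-b_i/\rho\ge\eta/\rho\ge p/\Lambda$. These surgeries thus fall into $O_\epsilon(\ell)$ ranges $2^{-r-1}<1-b_i/\rho\le2^{-r}$. In range $r$ we have $a_i\le2^{-r}s_i$. Next Fit with weights $a_i$ and capacity $2^{-r-1}$ packs the range into safe ORs. It uses at most one OR more than four times the total size of the range.

(b) The function $(k\rho-1)^+$ is superadditive. So $k$ extensions spread over the safe ORs cause overtime at most
$$(k\rho-1)^+\le(k\rho_0-1)^++2p\le H^*(\tau)-H^*(\tau-k)+2p .$$
The other ORs contribute at most $H^*(\tau-k)+\xi$. □

To pay for the unsafe singletons in part (a), we isolate the longest surgeries in advance. Let $\Delta=\epsilon^2m+C\ell$, where $C$ depends only on $\epsilon$ and is fixed in Proposition 5. Let $Y$ consist of the $\lceil\Delta/\epsilon\rceil$ surgeries with the largest values of $a_i+b_i$. If $n\le\lceil\Delta/\epsilon\rceil$, then giving every surgery its own OR already satisfies (2), so we assume otherwise.

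**Lemma 3.** *Suppose that a family contains the singletons $\{i\}$, $i\in Y$. Adding at most $\Delta$ singletons from $N\setminus Y$ multiplies each value $H(t)$ by at most $1+\epsilon$.*

*Proof.* A singleton $\{i\}$ has overtime 0 without an extension and $e_i=(a_i+b_i-1)^+$ with one. Some optimal allocation therefore extends a new singleton only if it extends all of $Y$. In that case the new singletons contribute at most $\Delta\min_{i\in Y}e_i\le\epsilon\sum_{i\in Y}e_i$. □

Let $N'=\{i\notin Y:s_i>0\}$, and let $\mathcal S'$ consist of the nonempty sets $S\cap N'$ with $S\in\mathcal S^*$. The next two sections schedule most of $N'$ in $m$ ORs.

## 4 Decomposing the second-stage problem

### 4.1 A test of constant size

Define the set of *levels* $\mathcal L=\{p,p+\epsilon p,p+2\epsilon p,\dots,3\beta\}$ and the index set $R=\{1,\dots,3/\epsilon+1\}$. A *test* consists of integers $K_\lambda\in L$ for $\lambda\in\mathcal L$, and of numbers
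$$\sigma_r\in\eta\mathbb Z\cap[0,p],\qquad Z_r\in p\mathbb Z\cap[0,4\beta]\qquad(r\in R).$$
There are polynomially many tests. A *charge* is a vector $z\in\{0,p/m,2p/m,\dots,p\}^R$. A profile $f$ *passes with charge $z$* if
$$f(K_\lambda)\le\lambda\qquad\forall\lambda\in\mathcal L, \tag{3a}$$
$$\min\{f(k),p\}\le z_r+\sigma_rk\qquad\forall k\in L,\ \forall r\in R. \tag{3b}$$
A family *passes* if its members pass with charges whose sum is at most $Z=(Z_r)_{r\in R}$.

Conditions (3a) limit how cheaply the adversary can cause large overtime in one OR. Conditions (3b) limit the total of many small overtimes.

**Proposition 3.** *Let $\mathcal F$ be a family of at most $m$ profiles with $H_{\mathcal F}(\tau)\le3\beta$. There is a test such that:*

*(a) $\mathcal F$ passes after $O_\epsilon(1)$ members are removed;*

*(b) every passing family $\mathcal G$ satisfies $H_{\mathcal G}(t)\le H_{\mathcal F}(t)+11p$ for all $t\in L$.*

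*Proof.* Let $\kappa_f(\lambda)$ be the largest $k\in L$ with $f(k)\le\lambda$, or $-1$ if there is none. The *witnesses* of $\lambda$ are the $3/\epsilon^2$ members of $\mathcal F$ with the smallest $\kappa_f(\lambda)$, or all members if there are fewer. Let $K_\lambda$ be the smallest $\kappa_f(\lambda)$ among the other members, or $\tau$ if there are none. Fewer than $3/\epsilon$ members have $f(0)>p$, so $K_\lambda\ge0$. Also, $K_{3\beta}=\tau$.

Next, define
$$\phi_\sigma(f)=\max_{k\in L}\big(\min\{f(k),p\}-\sigma k\big),\qquad \Phi(t)=\min_{0\le\sigma\le p}\Big\{\sigma t+\sum_{f\in\mathcal F}\phi_\sigma(f)\Big\}.$$
Since $\phi_\sigma=\phi_p$ for $\sigma\ge p$, Lemma 1 gives $\Phi(t)\le H_{\mathcal F}(t)+p\le|R|p$.

For $r\in R$, let $t_r$ be the largest $t\in L$ with $\Phi(t)\le rp$, or 0 if there is none. Let $\sigma_r$ be a minimizer for $\Phi(t_r)$, rounded up to a multiple of $\eta$. Give $f\in\mathcal F$ the charge whose $r$th entry is $\phi_{\sigma_r}(f)$, rounded up to a multiple of $p/m$. Let $Z_r$ be the sum of these entries, rounded up to a multiple of $p$. Then $Z_r\le\Phi(t_r)+2p\le4\beta$. Removing all witnesses proves (a).

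For $t\in L$, take the least $r\in R$ with $\Phi(t)\le rp$. Then $t\le t_r$. Each of the three roundings costs at most $p$, so
$$\sigma_rt+Z_r\le\Phi(t_r)+3p\le\Phi(t)+4p\le H_{\mathcal F}(t)+5p. \tag{4}$$

To prove (b), fix an allocation on $\mathcal G$ with budget $t$. Call a term $g(k)$ of its value *major* if $g(k)>p$. Suppose that the other terms use $t_0$ extensions. By (3b) and (4), they sum to at most $H_{\mathcal F}(t_0)+5p$.

Start from an optimal allocation for $H_{\mathcal F}(t_0)$, and process the major terms one at a time. A major term is at most $3\beta$, so $\lambda<g(k)\le\lambda+\epsilon p$ for some level $\lambda$. By (3a), $k>K_\lambda$. Hence $\lambda$ has exactly $3/\epsilon^2$ witnesses, and each has $f(k)>\lambda$.

The current allocation on $\mathcal F$ has value at most $3\beta$, so one of these witnesses contributes at most $\epsilon p$. Change its number of extensions to $k$. The total number of extensions remains at most $t$, and the value rises by at least $g(k)-2\epsilon p$.

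The chosen witness now contributes more than $p$ and is never chosen again. So there are fewer than $3/\epsilon$ major terms. The value of the allocation on $\mathcal G$ is therefore at most $H_{\mathcal F}(t)+5p+(3/\epsilon)2\epsilon p$. □

### 4.2 Linear inequalities for one OR

Let $q=|\mathcal L|+|R|$. For a given charge, (3) consists of at most $q$ conditions of the form
$$f(k)\le\alpha+\sigma k\quad\text{for }k=0,\dots,K,\qquad\text{where }\alpha,\sigma\ge0,\ K\in L. \tag{5}$$
For (3a), take $(\alpha,\sigma,K)=(\lambda,0,K_\lambda)$. For (3b), take $(\alpha,\sigma)=(z_r,\sigma_r)$, and let $K$ be the largest $k\in L$ with $z_r+\sigma_rk<p$. If there is no such $k$, the condition is omitted.

**Lemma 4.** *The profile $f_S$ satisfies (5) if and only if $w_\theta(S)\le1+\alpha-(\theta-\sigma)K$ for some $\theta\ge\sigma$. One may take $\theta$ to be the maximum of $\sigma$ and the $(K+1)$st largest deviation in $S$.*

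*Proof.* If the inequality holds, then for $k\le K$, identity (1) gives
$$a(S)+\mu_k(S)-1\le\alpha+\sigma k-(\theta-\sigma)(K-k)\le\alpha+\sigma k.$$
Conversely, assume (5) and choose $\theta$ as stated. If $\theta>\sigma$, then $w_\theta(S)=a(S)+\mu_K(S)-K\theta$, and we apply (5) at $K$. If $\theta=\sigma$, the number $k$ of deviations above $\sigma$ is at most $K$. Then $w_\sigma(S)=a(S)+\mu_k(S)-k\sigma$, and we apply (5) at $k$. □

We next round deviations in a way that causes only a relative error in overtime. Number $N'$ so that $b_1\ge b_2\ge\cdots$. Let $\hat b_i$ be $b_i$ rounded up to the set $\{0\}\cup\{\eta(1+\epsilon)^j:j\ge0\}$, so that $\hat b_i\le(1+\epsilon)b_i$. Surgeries with equal $\hat b_i$ form a *class*. By (R2), there are $O_\epsilon(\ell)$ classes.

For a *pivot* $\pi\in N'$, define modified data by
$$a_i^\pi=a_i+(b_i-b_\pi)^+,\qquad b_i^\pi=\min\{\hat b_i,b_\pi\}.$$
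Let $f^\pi_S$ and $w^\pi_\theta$ refer to these data. Since $a_i^\pi\ge a_i$ and $a_i^\pi+b_i^\pi\ge a_i+b_i$, we have $f_S\le f_S^\pi$ for all $S\subseteq N'$ and all $\pi$.

**Lemma 5.** *Every nonempty $S\subseteq N'$ has a pivot $\pi$ among its first $\tau$ elements such that $f_S^\pi\le(1+\epsilon)f_S$.*

*Proof.* Write $g(k)=a(S)+\mu_k(S)-1$, and define $g^\pi$ likewise. Let $k_0$ be the least $k\in\{1,\dots,\min\{\tau,|S|\}\}$ with $g(k)>0$, or $\min\{\tau,|S|\}$ if there is none. Let $\pi$ be the $k_0$th element of $S$.

For $k\le k_0$, we have $g^\pi(k)=g(k_0)-(k_0-k)b_\pi$. This equals $g(k)$ for $k\in\{k_0-1,k_0\}$. For smaller $k$, it is at most $g(k_0-1)\le0$.

Now let $k_0<k\le\tau$. If $k_0=|S|$, then $g^\pi(k)=g(k)$. Otherwise $g(k_0)>0$, and
$$g^\pi(k)\le g(k_0)+(1+\epsilon)(g(k)-g(k_0))\le(1+\epsilon)g(k).\qquad\square$$

Choose such a pivot for each $S\in\mathcal S'$, and let $\mathcal F$ be the family of profiles $f_S^\pi$. Then
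$$H_{\mathcal F}(t)\le(1+\epsilon)H_{\mathcal S'}(t)\le H_{\mathcal S'}(t)+2p\le3\beta\qquad\forall t\in L. \tag{6}$$
We guess the test that Proposition 3 provides for $\mathcal F$.

A *frame* consists of a pivot $\pi$, a charge $z$, and a threshold $\theta\ge\sigma$ for each condition (5). Each threshold is taken from $\{\sigma,b_\pi\}\cup\{\hat b_i:i\in N'\}$, so there are polynomially many frames. A frame defines at most $q$ inequalities
$$\sum_{i\in N'}w_\theta^\pi(i)\,y_i\le1+\alpha-(\theta-\sigma)K. \tag{7}$$
If the incidence vector of $T$ satisfies them, then $f_T^\pi$ passes with charge $z$ by Lemma 4, and hence so does $f_T$.

## 5 A block formulation and its rounding

We use the constants
$$\delta=\frac{\epsilon^2}{2q},\qquad W=\frac{6\Lambda^2}{\delta},\qquad\gamma=\frac{\epsilon^2}{6W},\qquad D=\Big\lceil\log_2\frac{80W}{\gamma^3}\Big\rceil .$$
Note that $1/\gamma$ is an integer. A surgery is *large* if $s_i\ge\delta$, and *small* otherwise.

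### 5.1 Exchanging surgeries

Consider a frame with pivot $\pi$ and least threshold $\theta_{\min}$. Each surgery in $N'$ has one of five *roles*, which determines its *mass* $\omega_i$ and its *key*.

| Role | Mass $\omega_i$ | Key |
|---|---|---|
| 1. large, $i\le\pi$ | $1$ | $a_i+b_i$ |
| 2. large, $i>\pi$ | $1$ | $a_i$ |
| 3. small, $i\le\pi$ | $a_i+b_i$ | $a_i+b_i$ |
| 4. small, $i>\pi$, $b_i^\pi>\theta_{\min}$ | $a_i+\hat b_i$ | $a_i$ |
| 5. small, $i>\pi$, $b_i^\pi\le\theta_{\min}$ | $s_i$ | $a_i/s_i$ |

In every role, $\omega_i\ge s_i>0$.

**Lemma 6.** *Among surgeries of one class and one role, $w_\theta^\pi(i)/\omega_i$ is a nondecreasing function of the key, for every threshold $\theta$ of the frame.*

*Proof.* If $i\le\pi$, then $w_\theta^\pi(i)=a_i+b_i-\min\{b_\pi,\theta\}$. This settles roles 1 and 3. If $i>\pi$, then $w_\theta^\pi(i)=a_i+d$, where $d=(b_i^\pi-\theta)^+$ is constant on the class. This settles role 2. In role 4, the ratio $(a_i+d)/(a_i+\hat b_i)$ is nondecreasing in $a_i$ because $d\le\hat b_i$. In role 5, $d=0$, and the ratio equals the key. □

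A *pattern* is a frame together with a vector $y\in[0,1]^{N'}$ that is binary on the large surgeries, satisfies (7), and has $\sum_i\omega_iy_i\le W$.

Every $S\in\mathcal S'$ whose profile is not removed in Proposition 3(a) gives a pattern. To see this, use its pivot, its charge, and the thresholds of Lemma 4 for the modified data. All thresholds are at least the $(\tau+1)$st largest modified deviation in $S$. So the surgeries in roles 3 and 4 are among the first $\tau$ elements of $S$, and their mass is at most $2\Lambda$. By Lemma 2, the other surgeries have mass at most $2\Lambda^2/\delta+2\Lambda^2$. The total is at most $W$.

### 5.2 The linear program

Lemma 6 only allows exchanges between surgeries on the same side of the pivot, and each OR may have a different pivot. We therefore treat surgeries near a pivot explicitly and exchange only those far from it.

Let $u_i$ be the total size of the surgeries that precede $i$ in its class. For an integer $h\ge0$, an *$h$-cell* is a maximal set of surgeries of one class with the same value of $\lfloor u_i/2^h\rfloor$. The $h$-cells partition $N'$ into intervals, and this partition refines the one for $h+1$. An $h$-cell has size at most $2^{h+1}$. By Lemma 2, the number of $h$-cells is at most
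$$Wm2^{-h}+O_\epsilon(\ell). \tag{8}$$

Guess $h\in\{0,D,2D,\dots,(1/\gamma-1)D\}$. A surgery is *near* a frame if it lies in the $h$-cell of the pivot. It is *far* if it lies outside the $(h+D)$-cell of the pivot. The LP has two kinds of columns.

- A *free column* is one pattern supported on far surgeries.
- A *block* of an $h$-cell $I$ is a possibly empty list of at most $2^{h+1}/\gamma$ patterns with pivots in $I$. Each is supported on near and far surgeries, and together they use each $i\in I$ to an extent of at most 1.

For a column $B$, let $|B|$ be its number of patterns, and let $y_B$ and $z_B$ be the sums of their vectors and charges. Let $\mathcal B_I$ be the set of blocks of $I$. The variable $o_i$ is the omitted fraction of surgery $i$. The LP is
$$
\begin{aligned}
\min\quad&\sum_{i\in N'}s_io_i&&&&\text{(9a)}\\
\text{s.t.}\quad&\sum_{B\in\mathcal B_I}x_B=1&&\text{for every }h\text{-cell }I&&\text{(9b)}\\
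&\sum_Bx_By_{B,i}+o_i=1&&\forall i\in N'&&\text{(9c)}\\
&\sum_Bx_B|B|\le m,\quad\sum_Bx_Bz_B\le Z&&&&\text{(9d)}\\
&x\ge0,\quad o\ge0.&&&&\text{(9e)}
\end{aligned}
$$

**Proposition 4.** *An optimal solution of (9) with polynomially many columns can be found in polynomial time. For some choice of $h$, its value is at most $\gamma Wm+O_\epsilon(1)$.*

*Proof.* A column has $O_\epsilon(1)$ patterns, each with at most $W$ large surgeries. So there are polynomially many choices for its discrete data, namely its kind, cell, frames, and large surgeries. For each choice, the remaining coordinates range over an explicitly given polytope. Columns with the same discrete data can be averaged. Multiply the constraints of each polytope by $x_B$, and treat the products $x_By_i$ as variables (Balas 1998). This gives an equivalent LP of polynomial size.

To bound the value, omit the ORs of $\mathcal S'$ removed in Proposition 3(a). By Lemma 2, they have total size $O_\epsilon(1)$. The remaining ORs give patterns that satisfy (9d).

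A surgery is neither near nor far from its frame for at most one of the $1/\gamma$ values of $h$. For some $h$, such surgeries have total size at most $2\gamma\Lambda^2m$. Omit them.

If the near surgeries of a pattern have total size below $\gamma$, omit these too, and use the pattern as a free column. This omits size at most $\gamma m$. Every other pattern holds size at least $\gamma$ from the cell of its pivot. At most $2^{h+1}/\gamma$ of them have their pivot in a given cell, so they form a block of that cell. Finally, $2\Lambda^2+1\le W$. □

### 5.3 Rounding

**Proposition 5.** *There is a constant $C$, depending only on $\epsilon$ and not on $Y$, with the following property. From a solution of (9) that meets the bound of Proposition 4, one can compute in polynomial time a passing family $\mathcal T$ of at most $m$ disjoint subsets of $N'$. The surgeries of $N'$ that it does not cover have total size at most $\epsilon^2m+C\ell$.*

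*Proof.* Let $(x,o)$ be the solution. We consider only columns with $x_B>0$.

*Step 1: Pools.* Let $i$ be far from a frame with pivot $\pi$. Its *zone* is the largest cell, of any level, that contains $i$ but not $\pi$. A zone lies in one class and on one side of $\pi$. The zones form a laminar family of unions of $(h+D)$-cells. By (8), there are at most $2Wm2^{-h-D}+O_\epsilon(\ell)$ of them.

A *slot* is an occurrence $y_i>0$ of a far surgery in a pattern. Its mass is $\omega_iy_i$, and its key is that of $i$. Its *pool* is the pair formed by the zone and the role of $i$. All surgeries that occur in a pool have the role of that pool in every frame with a slot in it. Thus Lemma 6 applies to exchanges within a pool.

Let $\nu_{i,P}$ be the sum of $x_By_i$ over the slots of $i$ in pool $P$. Add an *omission pool* $P_0$, in which $\nu_{i,P_0}=o_i$ and surgery $i$ has mass $s_i$. For $i$ in the $h$-cell $I$, constraints (9b) and (9c) give
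$$\nu_i:=\sum_P\nu_{i,P}=\sum_{B\in\mathcal B_I}x_B(1-y_{B,i}).$$
We say that $B\in\mathcal B_I$ *exports* the amount $(1-y_{B,i})\nu_{i,P}/\nu_i$ of surgery $i$ to pool $P$. If $\nu_i=0$, then $y_{B,i}=1$ and nothing is exported. Each block thus keeps or exports the whole of every surgery in its cell. Weighted by $x$, the exports of $i$ to $P$ sum to $\nu_{i,P}$.

*Step 2: Groups.* In each pool $P\ne P_0$, list the surgeries by nonincreasing key. Cut the total mass $\sum_i\omega_i\nu_{i,P}$ into $1/\gamma$ consecutive groups of equal mass $M_P$. If a surgery is divided between groups, divide each of its slots and exports in the same proportions.

The *supply* of a column in a group is the mass of its slots in that group. Its *demand* is the mass of its exports there. Weighted by $x$, the total supply and the total demand of each group of $P$ both equal $M_P$. Since each pattern has mass at most $W$,
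$$\sum_{P\ne P_0}M_P\le\gamma Wm. \tag{10}$$

*Step 3: Choosing columns.* Consider the nonnegative column weights that satisfy (9b) and agree with $x$ on the following totals: the supply and demand of every group, the mass exported to $P_0$, and the left sides of (9d). Each zone gives at most five pools, so the number of equations other than (9b) is
$$E\le20Wm2^{-h-D}/\gamma+O_\epsilon(\ell).$$
Compute a vertex $x'$ of this polyhedron. Its number of positive entries exceeds the number of $h$-cells by at most $E$. Call a cell *mixed* if at least two of its blocks have positive weight. The number of mixed cells plus the number of free columns of positive weight is at most $E$.

Choose $\lfloor x'_B\rfloor$ copies of each column. The chosen columns satisfy (9d). Every unmixed cell has exactly one chosen block, and mixed cells have none. Omit all surgeries of mixed cells. They have total size at most $E2^{h+1}$. Rounding down reduces the supplies by at most $EW2^{h+1}/\gamma$ in total. By the choice of $D$, and since $h=O_\epsilon(1)$, these two losses sum to at most
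$$4EW2^h/\gamma\le80W^2m2^{-D}/\gamma^2+O_\epsilon(\ell)\le\gamma Wm+O_\epsilon(\ell). \tag{11}$$

*Step 4: Refilling the slots.* Keep the near surgeries of the chosen patterns in place, and empty all slots. In every group of pool $P$, the chosen blocks have demand at most $M_P$. Omit the exports to $P_0$ and to the first group of each other pool. Send the demand of each later group to the slots of the preceding group, up to the mass of these slots, and omit any excess. The total excess is at most the supply lost in Step 3.

Each slot receives at most its own mass, from surgeries whose keys are at most its own. By Lemma 6, all inequalities (7) of the chosen frames still hold. Since mass is at least size, Proposition 4, (10), and (11) bound the omitted size in this fractional assignment by
$$3\gamma Wm+O_\epsilon(\ell)=\epsilon^2m/2+O_\epsilon(\ell).$$

*Step 5: Making the assignment integral.* A large surgery of an unmixed cell is either kept entirely or exported entirely, and each large slot has mass 1. Step 4 therefore gives a fractional bipartite matching between exported large surgeries and large slots. Its support contains an integral matching that covers at least as much size. Use that matching. By Lemma 6, the inequalities (7) remain valid.

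Now fix the large surgeries. Consider the LP that assigns each small surgery fractionally to the chosen frames or omits it, subject to (7), and minimizes the omitted size. The current assignment is feasible. This LP has one equation per small surgery and at most $qm$ other constraints besides nonnegativity. An optimal vertex therefore splits at most $qm$ surgeries. Omitting them adds size at most $qm\delta=\epsilon^2m/2$.

The resulting sets satisfy the inequalities of their frames, and the charges sum to at most $Z$. Hence they form a passing family. No constant in the argument depends on $Y$. □

## 6 Approximation schemes for *2SRSSP*

Algorithm 1 collects the steps for a reduced instance.

**Algorithm 1** Approximation scheme for a reduced instance

1. Guess $\rho$, and compute the sizes and the sets $Y$ and $N'$.
2. Guess a test and a value of $h$. Solve (9).
3. Round the solution to a family $\mathcal T$ as in Proposition 5.
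4. Give each surgery in $Y$ its own OR.
5. Schedule the set $X$ of remaining surgeries by Proposition 2(a).

*Proof of Theorem 1.* Consider the correct guesses. Proposition 3(b) and (6) give $H_{\mathcal T}(t)\le H_{\mathcal S'}(t)+13p$ for all $t\in L$. The family $\mathcal S'$ together with the singletons of $Y$ arises from $\mathcal S^*$ by splitting ORs and deleting surgeries. So after Step 4 we have $H(t)\le H^*(t)+13p$ for all $t\in L$.

By Proposition 5, $s(X)\le\Delta$, so Step 5 creates at most $\Delta$ unsafe singletons. By Lemma 3, adding them gives
$$H(t)\le(1+\epsilon)(H^*(t)+13p)\le H^*(t)+O(\epsilon)\beta .$$
By Proposition 2(b), the final overtime is at most $F(\mathcal S^*)+O(\epsilon)\beta$. The number of ORs is at most
$$m+\lceil\Delta/\epsilon\rceil+4\Delta+O_\epsilon(\ell)=(1+O(\epsilon))m+O_\epsilon(\ell).$$
This is (2). There are polynomially many guesses, and all numbers have polynomial encoding length. Proposition 1 and a rescaling of $\epsilon$ complete the proof. □

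*Proof of Theorem 2.* Again it suffices to obtain errors $O(\epsilon)$ for integer $1/\epsilon\ge4$.

(a) Let an optimal schedule have $m'$ ORs and overtime $F^*$. Guess $m'$ and the least $\beta\ge F^*$ of the form $(\epsilon/c)(1+\epsilon)^j$ with $j\ge0$. There are polynomially many candidates because $F^*\le a(N)+b(N)$. Since $c\beta\le\epsilon+(1+\epsilon)cF^*$, we have $m'+c\beta\le(1+\epsilon)v^*$. Apply Theorem 1 to $m'$ and $\beta$, and use $\log(2+1/\beta)=O_\epsilon(\log(2+c))$.

(b) Guess $m'$ and $\beta$ as in (a), and put $\epsilon'=\epsilon/(1+c)$. If $m'$ exceeds a constant depending on $c$ and $\epsilon$, then Theorem 1 with accuracy $\epsilon'$ uses at most $(1+2\epsilon')m'$ ORs. Merge ORs until at most $m'$ remain. This raises the overtime cost by at most $2c\epsilon'm'\le2\epsilon v^*$.

Otherwise $m'$ is bounded by a constant. Consider each OR $S$ of the optimal schedule and each multiple $\lambda$ of $\epsilon\beta/m'$ in $[0,\beta]$. Guess the largest $K\in L$ with $f_S(K)\le\lambda$, if there is one. Also guess a threshold $\theta\in\{0,b_1,\dots,b_n\}$ with $w_\theta(S)\le1+\lambda-K\theta$, which exists by Lemma 4. This gives a constant number of inequalities.

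Round their coefficients down to multiples of $\epsilon\beta/(m'n)$. Since $\beta\ge\epsilon/c$, each left side has $O(n)$ feasible values for fixed $c$ and $\epsilon$. Dynamic programming over the surgeries, with the vector of left sides as the state, finds an assignment that satisfies the rounded inequalities. Each original inequality is violated by at most $\epsilon\beta/m'$. By (1), each profile then exceeds the corresponding optimal profile by at most $2\epsilon\beta/m'$. The overtime is at most $(1+2\epsilon)\beta$.

(c) Guess $m=\mathrm{OPT}$, and apply Theorem 1 with $\beta=1/(3U)$. The resulting overtime is a multiple of $1/U$ and is smaller than $1/U$, so it is 0. □

## 7 Lower bounds for *2SRSSP*

Theorem 3(a) is a quantitative version, for *2SRSSP*, of the result of Bougeret et al. (2022) that robust bin packing has no asymptotic approximation scheme. Both parts use scaled copies of an instance of a standard NP-complete problem (Garey and Johnson 1979).

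*Proof of Theorem 3.* Let $\tau=1$ and $m=n$. Given numbers $\alpha_i\in(0,1]$ and scales $1\ge\xi_1>\dots>\xi_k>0$, let copy $j$ contain, for each $i$, a surgery with
$$(a,b)=(\xi_j\alpha_i,\ 1-\xi_j).$$
An OR whose largest copy index is $j$ has no overtime exactly when its nominal load is at most $\xi_j$.

Let $U$ be a common denominator of the data, and set $c=nU$. A schedule with positive overtime costs more than $n$, whereas one OR per surgery costs $n$. We may therefore restrict attention to schedules without overtime.

(a) Partition is NP-complete for $r\ge4$ numbers whose largest is at most twice the smallest. This follows from the equal-cardinality version by adding the sum of all numbers to each number. Scale such an instance so that $\sum_i\alpha_i=2$. Then $1/r\le\alpha_i\le1$.

Take $\xi_j=(2r)^{-j}$. A surgery of copy $j$ has nominal duration greater than $\xi_{j'}$ for every $j'>j$, so no OR mixes copies. A yes-instance has $v^*\le2k$, and a no-instance has $v^*\ge3k$.

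Let $k$ be the encoding length of the Partition instance, so $k\ge r$. With the least common denominator $U$, we have $\log c=\Theta(k\log r)$. Hence $\log c/\log\log c=O(k)$ and $\psi(c)=o(k)$. For large $k$, the stated guarantee gives a cost below $3k$ on every yes-instance, and so decides Partition.

(b) Take an instance of 3-Partition with $3t$ numbers $\alpha_i\in(1/4,1/2)$ that sum to $t$. By strong NP-completeness, we may assume that they are multiples of $1/Q$, with $Q$ polynomial in $t$. Let $k=(4Qt)^{\lceil1/\zeta\rceil}$, $\xi_j=(k+1-j)/k$, and $U=kQ$. Then $n=3kt$ and $c\le n^3$.

In an OR without overtime, the numbers $\alpha_i$ sum to at most 1, and to less than 1 if the OR mixes copies. In particular, the OR holds at most three surgeries, so $n/3\le v^*\le n$. A yes-instance has $v^*=kt$.

In a no-instance, every copy has a surgery in an OR whose numbers sum to at most $1-1/Q$. There are at least $k/3$ such ORs. Hence
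$$v^*\ge kt+\frac{k}{3Q}>kt+(kt)^{1-\zeta},$$
and the stated guarantee decides 3-Partition. □

The instances in part (b) have $\log c=O(\log v^*)$. So, unless P = NP, the factor $1+\epsilon$ in Theorem 2(a) cannot be replaced by 1. Nor can the running time and the additive term both be polynomial in $1/\epsilon$, since we could then take $1/\epsilon$ to be a small power of $n$.

Some additional ORs are also necessary in Theorem 2(a). Take one copy of a Partition instance, with $m=2$ and $c=U^2$. Any overtime costs at least $U$. For large $U$, a schedule of cost $O(\log U)$ on two ORs therefore solves the instance.

## 8 Conclusion

With an unlimited supply of ORs, *2SRSSP* can be approximated within a factor $1+\epsilon$ plus an additive term logarithmic in the cost ratio. Unless P = NP, neither error can be removed. For each fixed cost ratio, including the values $c=4$ and $c=16$ used by Bansal et al. (n.d.), there is a polynomial-time approximation scheme that respects the number of available ORs.

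These are complexity results. The constants and the exponent of the running time grow quickly with $1/\epsilon$, and we have not tested formulation (9) computationally. Two questions remain open: whether the $\log\log c$ gap between Theorems 2(a) and 3(a) can be closed, and whether, for $m=n$, the additive term can be removed in time polynomial in the input length and in $c$.

## References

Ardestani-Jaafari A, Delage E (2021) Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing* 33(3):1138–1161.

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44.

Bansal A, Berg BP, Huang YL (2021) A value function-based approach for robust surgery planning. *Computers & Operations Research* 132:105313.

Bansal A, Richard JP, Berg BP, Huang YL (2024) A sequential follower refinement algorithm for robust surgery scheduling. *INFORMS Journal on Computing* 36(3):918–937.

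Bansal A, Richard JP, Berg BP, Huang YL (n.d.) Mixed integer linear programming formulations for robust surgery scheduling. Manuscript.

Bertsimas D, Sim M (2003) Robust discrete optimization and network flows. *Mathematical Programming* 98:49–71.

Bougeret M, Dósa G, Goldberg N, Poss M (2022) Constant-ratio approximation for robust bin packing with budgeted uncertainty. *SIAM Journal on Discrete Mathematics* 36(4).

Bougeret M, Jansen K, Poss M, Rohwedder L (2021) Approximation results for makespan minimization with budgeted uncertainty. *Theory of Computing Systems* 65. arXiv:1905.08592.

Coffman EG Jr, Lueker GS (2006) Approximation algorithms for extensible bin packing. *Journal of Scheduling* 9:63–69.

Dell'Olmo P, Kellerer H, Speranza MG, Tuza Z (1998) A 13/12 approximation algorithm for bin packing with extendable bins. *Information Processing Letters* 65:229–233.

Denton BT, Miller AJ, Balasubramanian HJ, Huschka TR (2010) Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research* 58(4):802–816.

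Eisenbrand F, Kakimura N, Rothvoß T, Sanità L (2011) Set covering with ordered replacement: Additive and multiplicative gaps. *Proceedings of IPCO*. arXiv:1012.3295.

Fairstein Y, Kulik A, Shachnai H (2021) Modular and submodular optimization with multiple knapsack constraints via fractional grouping. *Proceedings of ESA*.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica* 1:349–355.

Garey MR, Johnson DS (1979) *Computers and Intractability* (W. H. Freeman).

Goldberg N, Poss M, Marmor YN (2025) Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32:130–136.

Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS*, 312–320.

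Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271.

Levin A (2022) Approximation schemes for the generalized extensible bin packing problem. *Algorithmica* 84. arXiv:1905.09750.

Neyshabouri S, Berg BP (2017) Two-stage robust optimization approach to elective surgery and downstream capacity planning. *European Journal of Operational Research* 260(1):21–40.
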